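# Retraction-Free EXTRA with a Small Penalty: A Sharp Threshold and Global Optimization through the Convex Hull of the Stiefel Manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** RF-EXTRA is a decentralized method for the Stiefel manifold that evaluates gradients at $XX^\top X$ and replaces retractions by a penalty of weight $\beta$. Its known analysis requires a large $\beta$ and guarantees stationarity. We show that its search direction, introduced as an approximate gradient, is an exact preconditioned gradient of a Schatten-$4/3$ regularized objective on the convex hull of the manifold. From this structure we obtain the sharp penalty threshold for stability of the manifold, which is $3/2$ times the largest eigenvalue of a Lagrange multiplier. The $\mathcal O(1/K)$ rate holds everywhere above it, so full-rank PCA needs no penalty. For every real $\beta$ and generic data, RF-EXTRA started inside the hull converges linearly to a local minimizer of the regularized problem. Under a restricted secant inequality with constant $\mu$, it reaches the global minimizer of an analytic objective from every interior start when $0<\beta<\frac94 2^{1/3}\mu$. This window is sharp, and the result allows exponentially many spurious local minimizers on the manifold. An initial phase of weight decay gives polynomial iteration complexity.

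## 1 Introduction

In decentralized optimization with orthogonality constraints, $n$ agents on a connected graph exchange matrices with their neighbors in order to solve
$$
\min_{X\in \mathrm{St}(d,r)} f(X):=\frac1n\sum_{i=1}^n f_i(X),\qquad \mathrm{St}(d,r)=\{X\in\mathbb R^{d\times r}:X^\top X=I\}.
$$
Only agent $i$ knows $f_i$. Li and Hu [1] proposed RF-EXTRA, which inserts the penalized direction of DESTINY [3] into the EXTRA recursion [2]. They proved an $\mathcal O(1/K)$ stationarity rate with a constant stepsize, provided that
$$
\beta\ge\max\Big\{56L_f^2,\ \frac{6+21C_0}{5},\ 12\sqrt2\,(M_g+1)\Big\}.\tag{1}
$$
Here $L_f$ is a smoothness constant and $C_0,M_g$ are gradient bounds.

Condition (1) forces $\beta>16$ whatever the data. Yet the PCA experiment in [1, Figure 1] is reported to be stable for $\beta$ from $0.01$ to $100$. The method also has an unusual feature: it evaluates the gradient at $XX^\top X$. This cubes the singular values and so moves the point away from the manifold. In [1, 3] this choice is an approximation that saves a gradient call, and the large penalty absorbs its error. We therefore ask:

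> *How much penalty does RF-EXTRA need, and what does it compute when it is given less?*

### 1.1 Related Work

#### 1.1.1 Penalty parameters on the Stiefel manifold

The analyses of DESTINY [3] and of the exact penalty function ExPen [4] also require $\beta$ to dominate gradient norms and Lipschitz constants. The operator $M$ below appears in [4] as a Jacobian. A scalar consequence of our Lemma 1(b) appears in [3, proof of Lemma 2.2] and [4, Lemma 2.10]. For eigenvalue problems with a plain quadratic penalty, a spectral threshold was found in [5]. We know of no sharp threshold for the direction used in [1, 3].

#### 1.1.2 Landing methods

Landing methods [6, 7] use a different direction, which admits any positive penalty. The recent methods [8, 9] fix the coefficient of the feasibility step at $1/3$. These analyses keep the iterates near the manifold and prove stationarity or local linear convergence. They do not exclude spurious local minimizers.

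#### 1.1.3 Interior flows and relaxations

Gradient flows whose metric keeps them inside a convex set are classical [10]. So are concave penalties that favor extreme points [11] and genericity arguments by linear perturbation [12]. For convex functions of $UU^\top$, global optimality of gradient flow from random starts is studied in [13, Theorem 5.10]. A result for every full-rank start, for a particular loss, is [14, Corollary 25]. Lemma 2(c) is an analogue of these results. Recovery of orthogonal matrices through their convex hull is studied in [15]. Our point is that RF-EXTRA already solves such a relaxation, without projections or added variables.

### 1.2 Contribution

We show that the direction of RF-EXTRA is an exact preconditioned gradient for
$$
\min_{\|Y\|_2\le1}\ F_\beta(Y):=f(Y)-\frac\beta2\sum_{j=1}^r\sigma_j(Y)^{4/3},\qquad Y=XX^\top X.\tag{2}
$$
This leads to the following results.

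- **A sharp threshold (Theorem 1).** Condition (1) can be replaced by $\beta>\beta_*$, where
$$
\beta_*:=\tfrac32\max\big\{\lambda_{\max}(X^\top\nabla f(X)):X\in\mathrm{St}(d,r),\ \operatorname{grad}f(X)=0\big\}.\tag{3}
$$
The matrices in (3) are the symmetric Lagrange multipliers. For every objective, the manifold is unstable when $\beta<\beta_*$.
- **Convergence for every penalty (Theorem 2).** For any real $\beta$, a generic objective and almost every interior start, RF-EXTRA converges linearly to a point $X$ whose image $Y$ is a local minimizer of (2).
- **Global optimality (Theorems 3 and 4).** Under a restricted secant inequality, a sharp window of small penalties gives linear convergence to the global minimizer. Section 4 gives an example in this class where every penalty satisfying (1) makes $2^r-1$ spurious minimizers attracting.

Theorems 1–3 concern the unmodified algorithm. Their stepsizes are constant, but the bounds on them come from compactness and are not explicit. Theorem 4 adds a phase of weight decay and has polynomial bounds, whose exponents we do not optimize.

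### 1.3 Organization

Section 2 recalls the method and derives its exact structure. Section 3 contains the convergence theory. Section 4 works out examples, and Section 5 concludes.

### 1.4 Notation

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\operatorname{sym}(A)=(A+A^\top)/2$. The ball $\mathcal C=\{X:\|X\|_2\le1\}$ is the convex hull of $\mathrm{St}=\mathrm{St}(d,r)$, and $\mathrm{St}$ is its set of extreme points. To a matrix $X$ we associate
$$
Y=XX^\top X,\qquad Q=X^\top X-I,\qquad Z=-Q,\qquad q=\|Q\|,
$$
and we omit the argument $X$ when it is clear. Bold letters stack the agents' variables, and bars denote averages over agents. The letter $C$ denotes constants independent of the stepsize and the iteration count. Constants $C_W$ depend only on the mixing matrices.

## 2 RF-EXTRA as an Interior Method

The local maps of [1] are
$$
G_i(X)=\nabla f_i(Y)\frac{3I-X^\top X}{2}-X\operatorname{sym}\big(X^\top\nabla f_i(Y)\big),\qquad H_i(X)=G_i(X)+\beta XQ.
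$$
Their averages are $G$ and $H$. On $\mathrm{St}$, both equal the Riemannian gradient $\operatorname{grad}f$.

Let $W$ be a mixing matrix and $V=\theta I+(1-\theta)W$ with $\theta\in(0,\frac12]$. Put $\mathbf W=W\otimes I_d$ and $\mathbf V=V\otimes I_d$, and let $\mathbf H_k$ stack the matrices $H_i(X_{i,k})$. RF-EXTRA with stepsize $\alpha>0$ is
$$
\mathbf X_{k+1}=\mathbf W\mathbf X_k+\mathbf s_k,\qquad
\mathbf s_{k+1}=\mathbf s_k+(\mathbf W-\mathbf V)\mathbf X_k-\alpha(\mathbf H_{k+1}-\mathbf H_k),\tag{4}
$$
with $\mathbf s_0=-\alpha\mathbf H_0$. Throughout, all agents start from a common matrix $X_0$, and $\beta$ may be any real number.

The map $X\mapsto Y$ is a homeomorphism of $\mathbb R^{d\times r}$ that maps $\mathcal C$ onto itself and fixes $\mathrm{St}$ pointwise. Its derivative $T$, and a companion operator $M$, are
$$
TE=EX^\top X+2X\operatorname{sym}(X^\top E),\qquad M=\tfrac12(3\,\mathrm{Id}-T).
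$$
They are self-adjoint and commute, and
$$
\begin{aligned}
\langle E,TE\rangle&=\|EX^\top\|^2+2\|\operatorname{sym}(X^\top E)\|^2,\\
\langle E,ME\rangle&=\tfrac12\operatorname{tr}(EZE^\top)+\|E\|^2-\|\operatorname{sym}(X^\top E)\|^2.
\end{aligned}\tag{5}
$$
Thus $0\preceq T\preceq3\|X\|_2^2$, and $T\succ0$ when $X$ has full rank. On $\mathcal C$ we have $M\succeq0$ and $0\preceq TM\preceq\frac98$.

Integrating the first line of (5) along the segment from $X'$ to $X=X'+E$ gives $\langle E,Y-Y'\rangle\ge\|EE^\top\|^2/12\ge\|E\|^4/(12r)$. Hence
$$
\|X-X'\|^3\le12r\,\|Y-Y'\|.\tag{6}
$$

Finally, define
$$
\Phi(X)=F_\beta(Y)=f(Y)-\tfrac\beta2\|X^\top X\|^2,\qquad R=\nabla f(Y)-\tfrac{2\beta}3X,
$$
$$
S=\operatorname{sym}(X^\top R),\qquad \Theta=S+\tfrac12X^\top R.
$$

**Lemma 1 (Exact factorization).**

(a) For every $X$, we have $R=\nabla F_\beta(Y)$, $H=MR$ and $\nabla\Phi=TR$.

(b) For every $X$, we have $2\operatorname{sym}(X^\top H)=-(\Theta Q+Q\Theta^\top)$.

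(c) For $X\in\mathcal C$, we have $\ker M=\{X\Sigma:\Sigma=\Sigma^\top,\ \Sigma Z=0\}$. In particular, at a zero of $H$ in $\mathcal C$,
$$
R=XS,\qquad SZ=0,\qquad \Theta=\tfrac32S.
$$

*Proof.* (a) The function $\frac34\sum_j\sigma_j(Y)^{4/3}$ is the convex conjugate of $\frac14\|X^\top X\|^2$, whose gradient is the homeomorphism $X\mapsto Y$. It is therefore $C^1$ with gradient $X$, and $R=\nabla F_\beta(Y)$.

By inspection, $G=M\nabla f(Y)$. Since $TX=3Y$, we have $MX=-\frac32XQ$, and hence $H=MR$. The chain rule gives $\nabla\Phi=TR$.

(b) By (a), $H=R(I-Q/2)-XS$. Hence $X^\top H=X^\top R-\frac12X^\top RQ-S-QS$. Add the transpose.

(c) By (5), $\langle E,ME\rangle$ is the sum of three nonnegative terms:
$$
\tfrac12\operatorname{tr}(EZE^\top),\qquad \operatorname{tr}\big(E^\top(I-XX^\top)E\big),\qquad \|X^\top E-\operatorname{sym}(X^\top E)\|^2.
$$
If all vanish, then $\Sigma=X^\top E$ is symmetric, $E=X\Sigma$, and $\Sigma Z=0$. Conversely, any symmetric $\Sigma$ with $\Sigma Z=0$ satisfies $X^\top X\Sigma=\Sigma$, so $M(X\Sigma)=0$. Apply this description to $E=R$ for the last claim. ∎

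## 3 Convergence Analysis

We first study the flow $\dot X=-H(X)$, written $X(t)=\varphi_t(X_0)$. We then transfer its properties to (4) through the joint error.

### 3.1 Standing assumptions

**Assumption 1 (Smooth local models).** Each $f_i$ is $C^2$ on $\mathbb R^{d\times r}$.

**Assumption 2 (Network).** The matrix $W$ is symmetric and doubly stochastic, with second largest singular value below $1$.

### 3.2 The flow on the convex hull

We call $Y\in\mathcal C$ *stationary for* (2) if $\langle\nabla F_\beta(Y),Y'-Y\rangle\ge0$ for all $Y'\in\mathcal C$.

**Lemma 2 (Invariance and descent).** Let $X_0\in\mathcal C$.

(a) The trajectory stays in $\mathcal C$ and satisfies $\|\dot Y\|^2\le-\frac98\dot\Phi$. Its accumulation points are zeros of $H$.

(b) It converges if $f$ is real analytic, or if $H$ has finitely many zeros in $\mathcal C$.

(c) If $\|X_0\|_2<1$ and the trajectory converges to $X_\infty$, then $Y(X_\infty)$ is stationary for (2).

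*Proof.* (a) Lemma 1(b) gives $\dot Z=\Theta Z+Z\Theta^\top$. Therefore
$$
Z(t)=\Psi(t)Z(0)\Psi(t)^\top,\qquad \dot\Psi=\Theta\Psi,\quad\Psi(0)=I.\tag{7}
$$
So $Z(t)\succeq0$, and the solution exists for all $t\ge0$. By Lemma 1(a),
$$
\dot Y=-TMR,\qquad -\dot\Phi=\langle R,TMR\rangle.
$$
The inequality follows from $0\preceq TM\preceq\frac98$. The set of accumulation points is invariant, and $\Phi$ is constant on it. Along any trajectory in that set, $Y$ is therefore constant, and so is $X$.

(b) The set of accumulation points is connected, which settles the case of finitely many zeros.

For analytic $f$, regard $\Phi$ as a function $\tilde\Phi$ of the top block of a matrix in the compact analytic manifold $\mathrm{St}(d+r,r)$. At the point $[X;Z^{1/2}]$, formula (5) gives
$$
\|\operatorname{grad}\tilde\Phi\|^2=\|\nabla\Phi\|^2-\|\operatorname{sym}(X^\top\nabla\Phi)\|^2\le\langle TR,MTR\rangle\le-3\dot\Phi.
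$$
Let $\Phi_\infty=\lim_t\Phi(X(t))$. The Łojasiewicz inequality [16] and compactness give $c>0$ and $\vartheta\in(0,1)$ such that $\|\operatorname{grad}\tilde\Phi\|\ge c|\tilde\Phi-\Phi_\infty|^\vartheta$ whenever $\tilde\Phi$ is close to $\Phi_\infty$.

If $\Phi_\infty$ is attained in finite time, the trajectory is constant from then on. Otherwise these bounds and (a) give, for large $t$,
$$
\|\dot Y\|\le-C\frac{d}{dt}(\Phi-\Phi_\infty)^{1-\vartheta}.
$$
So $Y(t)$ has finite length, and $X(t)$ converges by (6).

(c) We claim that $S_\infty:=S(X_\infty)\preceq0$. Suppose not. By Lemma 1(c), $\Theta(t)\to\frac32S_\infty$. Let $\lambda$ be the smallest positive eigenvalue of this symmetric limit. Split vectors as $u=u_++u_-$ along its positive and nonpositive eigenspaces.

Choose $t_0$ such that $\|\Theta(t)-\frac32S_\infty\|_2\le\lambda/4$ for $t\ge t_0$. Solve $\dot u=\Theta u$ with $u(t_0)\ne0$ in the positive eigenspace. As long as $w=\|u_+\|^2-\|u_-\|^2$ is nonnegative,
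$$
\dot w\ge2\lambda\|u_+\|^2-\tfrac\lambda2\|u\|^2\ge\lambda\|u_+\|^2\ge\lambda w.
$$
Hence $u$, and with it $\Psi$, is unbounded. Since $Z(0)\succ0$, (7) contradicts $Z(t)\preceq I$. This proves the claim.

For $Y'\in\mathcal C$, Lemma 1(c) now gives
$$
\langle R(X_\infty),Y'-Y(X_\infty)\rangle=\langle S_\infty,\operatorname{sym}(X_\infty^\top Y')-I\rangle\ge0,
$$
because both matrices on the right are negative semidefinite. ∎

To linearize the flow, partition $\mathcal C$ into the sets $\mathcal M_m=\{X\in\mathcal C:\dim\ker Z=m\}$ for $0\le m\le r$. Thus $\mathcal M_r=\mathrm{St}$. At $X\in\mathcal M_m$, let the columns of $N$ be an orthonormal basis of $\ker Z$, and put
$$
\pi(E)=N^\top\operatorname{sym}(X^\top E)N.
$$
This map is onto the symmetric $m\times m$ matrices, since $\pi(XN\Sigma N^\top)=\Sigma$. So $X\mapsto Z$ is transversal to the manifold of positive semidefinite matrices of rank $r-m$. It follows that $\mathcal M_m$ is an analytic submanifold with tangent space $\mathcal T=\ker\pi$. By Lemma 1(c), its normal space is $\ker M$.

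**Lemma 3 (Spectrum at an equilibrium).** Let $X\in\mathcal M_m$ be a full-rank zero of $H$, and let $S_0=N^\top SN$ have eigenvalues $s_1,\dots,s_m$. The Jacobian $H'=H'(X)$ preserves $\mathcal T$, and
$$
H'|_{\mathcal T}=T^{-1}M\operatorname{Hess}(\Phi|_{\mathcal M_m}),\qquad
\pi(H'E)=-\tfrac32\big(S_0\pi(E)+\pi(E)S_0\big).\tag{8}
$$
Its eigenvalues are real. They are those of $H'|_{\mathcal T}$ together with $-\frac32(s_i+s_j)$ for $i\le j$. If $X\in\mathrm{St}$, then $H'|_{\mathcal T}$ is the Riemannian Hessian of $f$.

*Proof.* Differentiate Lemma 1(b) and multiply by $N^\top$ on the left and $N$ on the right. Using $H=0$, $QN=0$ and $\Theta=\frac32NS_0N^\top$ gives the second identity.

On $\mathcal M_m$ we have $TH=M\nabla\Phi=M\operatorname{grad}(\Phi|_{\mathcal M_m})$. Both $H$ and this Riemannian gradient vanish at $X$. Differentiating along $\mathcal M_m$ gives the first identity.

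On $\mathcal T$, the operator $T^{-1}M$ is positive definite, so its product with a symmetric operator has real spectrum. If $X\in\mathrm{St}$, then $T=M=\mathrm{Id}$ on $\mathcal T$, and $\Phi-f$ is constant on $\mathrm{St}$. ∎

### 3.3 Joint-error recursion

Let $\kappa\ge1$ bound the norms and Lipschitz constants of all $H_i$ on $2\mathcal C$. For the analysis, compose each $H_i$ with the projection onto $2\mathcal C$, so that these bounds hold everywhere. Whenever we use Lemma 4, the iterates in question remain in $2\mathcal C$. They therefore coincide with those of (4).

The next lemma uses the equivalent-norm argument of [1].

**Lemma 4 (Joint error).** There are $a\in(0,1)$ and $C_W$, depending only on $W$ and $\theta$, with the following property. If $\alpha\le1/(C_W\kappa)$, there are numbers $p_k\ge\|\mathbf X_k-\overline{\mathbf X}_k\|$ such that
$$
\bar X_{k+1}=\bar X_k-\alpha H(\bar X_k)+\alpha e_k,\qquad\|e_k\|\le\kappa p_k,\qquad p_k\le C_W\kappa\alpha,\tag{9}
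$$
$$
p_{k+1}\le ap_k+C_W\kappa\alpha^2\|H(\bar X_k)\|,\tag{10}
$$
$$
\|\bar X_{k+j}-\varphi_{j\alpha}(\bar X_k)\|\le C_W\kappa\alpha\,e^{\kappa j\alpha}.\tag{11}
$$

*Proof.* Averaging (4) gives $\bar s_k=-\frac\alpha n\sum_iH_i(X_{i,k})$ and $\bar X_{k+1}=\bar X_k+\bar s_k$. This yields the first two parts of (9).

The joint error $\mathbf p_k=(\mathbf X_k-\overline{\mathbf X}_k,\mathbf s_k-\overline{\mathbf s}_k)$ satisfies
$$
\mathbf p_{k+1}=P\mathbf p_k+\boldsymbol\delta_k,\qquad\|\boldsymbol\delta_k\|\le\alpha\|\mathbf H_{k+1}-\mathbf H_k\|.
$$
On an eigenspace of $W$ with eigenvalue $\lambda\in(-1,1)$, the operator $P$ acts as $\left(\begin{smallmatrix}\lambda&1\\-\theta(1-\lambda)&1\end{smallmatrix}\right)$. Its characteristic polynomial is positive at $\pm1$, and its determinant lies in $(-1,1)$. So its spectral radius is below $1$. Choose a norm dominating $\|\cdot\|$ in which $P$ has norm $\sigma<1$, and let $p_k$ be the norm of $\mathbf p_k$.

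We have $p_0\le C_W\kappa\alpha$ and $p_{k+1}\le\sigma p_k+C_W\kappa\alpha$, which completes (9). Moreover,
$$
\|\mathbf H_{k+1}-\mathbf H_k\|\le\kappa\|\mathbf X_{k+1}-\mathbf X_k\|\le C_W\kappa\big(p_k+\alpha\|H(\bar X_k)\|\big).
$$
This gives (10) with $a=(1+\sigma)/2$. Finally, the left side $d_j$ of (11) satisfies $d_0=0$ and $d_{j+1}\le(1+\kappa\alpha)d_j+C_W\kappa^2\alpha^2$, which gives (11). ∎

We call a zero of $H$ a *sink* if all eigenvalues of its Jacobian have positive real part.

**Lemma 5 (Linear convergence to a sink).** Let $X_*\in\mathcal C$ be a sink whose eigenvalues have real parts greater than $\rho>0$. Let $\mathcal K\subset\mathcal C$ be a compact set of points whose trajectories converge to $X_*$. Then there are $\bar\alpha,C>0$ such that
$$
\max_i\|X_{i,k}-X_*\|\le C(1-\rho\alpha)^k
$$
for all $X_0\in\mathcal K$, $\alpha\le\bar\alpha$ and $k\ge0$.

*Proof.* By Lyapunov's theorem, there are an inner product $(\cdot,\cdot)$ with norm $|\cdot|\ge\|\cdot\|$ and numbers $\rho'>\rho$, $\delta\in(0,\frac12]$ such that
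$$
(E,H(X_*+E))\ge\rho'|E|^2\qquad\text{for }|E|\le\delta.\tag{12}
$$
Put $u_k=|\bar X_k-X_*|$. If $u_k\le\delta$, then (9), (10) and (12) give, for small $\alpha$,
$$
u_{k+1}+p_{k+1}\le(1-\rho'\alpha+C\alpha^2)u_k+(a+C\alpha)p_k\le(1-\rho\alpha)(u_k+p_k).\tag{13}
$$
The open ball $|X-X_*|<\delta/2$ is forward invariant under the flow. By compactness, it contains $\varphi_t(\mathcal K)$ for all $t$ beyond some $\tau$. By (9) and (11), we have $u_k+p_k\le\delta$ at $k=\lceil\tau/\alpha\rceil$ when $\alpha$ is small. From then on (13) applies inductively. The factor $(1-\rho\alpha)^{-\lceil\tau/\alpha\rceil}$ is bounded and is absorbed in $C$. ∎

### 3.4 The sharp penalty threshold

The threshold (3) involves only critical points. Elsewhere the manifold may repel nearby iterates even when $\beta>\beta_*$. The proof offsets this repulsion by the decrease of the objective.

**Theorem 1 (Sharp threshold).**

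(i) If $\beta>\beta_*$, there are $\delta,\bar\alpha,C>0$ such that, whenever $q(X_0)\le\delta$ and $\alpha\le\bar\alpha$,
$$
\sup_kq(\bar X_k)^2\le C\big(q(X_0)^2+\alpha\big),\tag{14}
$$
and, for every $K\ge0$,
$$
\frac1{K+1}\sum_{k=0}^K\Big(\|G(\bar X_k)\|^2+q(\bar X_k)^2+\|\mathbf X_k-\overline{\mathbf X}_k\|^2\Big)\le\frac{C}{\alpha(K+1)}.\tag{15}
$$

(ii) If $\beta<\beta_*$, then (14) fails. There are $\varepsilon_0>0$ and starts $X_0$ arbitrarily close to $\mathrm{St}$ such that $\sup_kq(\bar X_k)\ge\varepsilon_0$ for all sufficiently small $\alpha$.

(iii) For $r=1$ and each $d\ge2$, there is an instance on which the iterates diverge to infinity for every $\beta\le\beta_*$, every $\alpha>0$, and all but two starts in $\mathrm{St}$.

*Proof.* (i) Put $\Delta=\beta-\beta_*$ and $g(X)=\frac32f(X)-\frac12f(Y)$. Since $\nabla g-G=\frac32(\nabla f(X)-\nabla f(Y))$ and $Y-X=XQ$,
$$
\|\nabla g-H\|\le Cq\quad\text{on }2\mathcal C.\tag{16}
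$$
Lemma 1(b) gives $\langle\nabla q^2,H\rangle=-6\operatorname{tr}(SQ^2)\ge-6\lambda_{\max}(S)q^2$. The weighted infeasibility $U=e^{c_1g}q^2$ therefore satisfies
$$
\langle\nabla U,H\rangle\ge\big(c_1\langle\nabla g,H\rangle-6\lambda_{\max}(S)\big)U.
$$
On $\mathrm{St}$, the bracket equals $c_1\|\operatorname{grad}f\|^2-6\lambda_{\max}(S)$. At critical points, $-6\lambda_{\max}(S)\ge4\Delta$ by (3). Hence $\|\operatorname{grad}f\|$ is bounded away from zero on the compact subset of $\mathrm{St}$ where $-6\lambda_{\max}(S)\le2\Delta$.

For large $c_1$, the bracket is thus at least $2\Delta$ on all of $\mathrm{St}$. By continuity, there is $\delta_1\in(0,1)$ with
$$
\langle\nabla U,H\rangle\ge\Delta U\quad\text{whenever }q\le\delta_1.\tag{17}
$$

If $q(\bar X_k)\le\delta_1$, then (9) and (17) give $U(\bar X_{k+1})\le(1-\Delta\alpha)U(\bar X_k)+C\alpha^2$. The functions $U$ and $q^2$ are comparable on $2\mathcal C$. For small $\delta$ and $\alpha$, induction therefore gives $U(\bar X_k)\le U(X_0)+C\alpha/\Delta$ and $q(\bar X_k)\le\delta_1$ for all $k$. This proves (14).

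Now let $\mathcal L=g+c_2U$ and $w=(\|H\|^2+q^2)^{1/2}$. For large $c_2$, (16) and (17) give
$$
\langle\nabla\mathcal L,H\rangle\ge\tfrac12w^2,\qquad\|\nabla\mathcal L\|\le Cw\qquad\text{whenever }q\le\delta_1.
$$
Write $w_k=w(\bar X_k)$. By (9), smoothness of $\mathcal L$ and Young's inequality, for small $\alpha$,
$$
\mathcal L(\bar X_{k+1})\le\mathcal L(\bar X_k)-\tfrac\alpha4w_k^2+C\alpha p_k^2.
$$
By (10), $p_{k+1}^2\le ap_k^2+C\alpha^4w_k^2$. Hence
$$
\sum_{k\le K}p_k^2\le C\alpha^2+C\alpha^4\sum_{k\le K}w_k^2.
$$
Sum the descent inequality and absorb the last term. This gives $\sum_{k\le K}w_k^2\le C/\alpha$, and then $\sum_{k\le K}p_k^2\le C\alpha^2$. Since $\|G\|\le Cw$, (15) follows.

(ii) Let $X_*$ attain the maximum in (3). By Lemma 3, $H'(X_*)$ has the eigenvalue $2(\beta-\beta_*)<0$ on the quotient by the tangent space of $\mathrm{St}$. So the unstable subspace of the flow is not contained in that tangent space.

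There is a local $C^1$ unstable manifold tangent to this subspace, whose points tend to $X_*$ in backward time. Its existence does not require hyperbolicity [17, Chapter IX]. It contains a point $X'\notin\mathrm{St}$.

Start from $X_0=\varphi_{-t}(X')$ with $t$ arbitrarily large. By (11), $\bar X_{\lfloor t/\alpha\rfloor}\to X'$ as $\alpha\to0$. Take $\varepsilon_0=q(X')/2$.

(iii) Let every $f_i$ equal $f(y)=\frac12\|y\|^2+y_1/\|y\|$ for $\|y\|\ge\frac12$, extended smoothly. The critical points on the sphere are $\pm e_1$, and $\beta_*=\frac32$. All agents follow $x_{k+1}=x_k-\alpha H(x_k)$.

Here $S=\|x\|^2(\|x\|^2-2\beta/3)$, and Lemma 1(b) gives
$$
Q_{k+1}=Q_k+3\alpha S_kQ_k+\alpha^2\|H(x_k)\|^2.
$$
A unit vector $x_0\ne\pm e_1$ gives $Q_1>0$. If $\beta\le\frac32$ and $Q_k>0$, then $S_k\ge Q_k$, so $Q_{k+1}\ge Q_k+3\alpha Q_k^2$. Thus $Q_k\to\infty$. ∎

**Remark 1.** Part (i) uses only Lipschitz continuity of the gradients, as in [1].

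### 3.5 Convergence for every penalty

Below the threshold, a feasible start can lead to divergence. An interior start behaves differently.

**Theorem 2 (Convergence on the convex hull).** Fix $\beta\in\mathbb R$. For Lebesgue-almost every $\Xi\in\mathbb R^{d\times r}$, the following holds after $\langle\Xi,\cdot\rangle$ is added to each $f_i$.

There is an open set $\Omega$ of full measure in $\operatorname{int}\mathcal C$ such that, for each $X_0\in\Omega$ and every sufficiently small constant stepsize, all agents converge linearly to a common matrix $X_*$. The matrix $Y_*=X_*X_*^\top X_*$ is a strict local minimizer of (2). Moreover:

(i) If $f$ is convex on $\mathcal C$ and $\beta\le0$, then $\Omega=\operatorname{int}\mathcal C$ and $Y_*$ is the global minimizer of (2).

(ii) If $\nabla^2f\preceq\ell\,\mathrm{Id}$ on $\mathcal C$ with $\ell\ge0$, and $\beta\ge\frac92\ell$, then $X_*=Y_*$ lies on $\mathrm{St}$ and is a strict local minimizer of $f$ there.

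*Proof.* Let $R^0$ denote the map $R$ before the perturbation. On the normal bundle of $\mathcal M_m$, which has dimension $dr$, consider the $C^1$ map
$$
\Gamma(X,\nu)=\nu-R^0(X)\in\mathbb R^{d\times r}.
$$
By Lemma 1, the zeros of the perturbed $H$ in $\mathcal M_m$ correspond to the points of $\Gamma^{-1}(\Xi)$, with $\nu=XNS_0N^\top$.

The pairs with $X$ rank deficient form a null set in the bundle, because $\det X^\top X$ is analytic and nonzero on a dense subset of $\mathcal M_m$. The pairs with $s_i+s_j=0$ for some $i\le j$ form a null set in each fiber. The images of both sets under $\Gamma$ are null, and so are the critical values of $\Gamma$, by Sard's theorem. Choose $\Xi$ outside all of these sets, for every $m$.

We check that $H'|_{\mathcal T}$ is nonsingular at each zero $X$. Suppose that $H'E=0$ with $E\in\mathcal T$. Take a curve $X(t)$ in $\mathcal M_m$ through $X$ with velocity $E$, and let $\nu(t)$ be the normal component of $R^0(X(t))+\Xi$. The tangential component is $\Xi-\Gamma(X(t),\nu(t))$. Since $M$ is positive definite on tangent spaces, this component has norm at most $C\|H(X(t))\|=o(t)$. As $\Xi$ is a regular value, $E=0$.

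By Lemma 3, the Jacobian at every zero in $\mathcal C$ has only real nonzero eigenvalues. The zeros are therefore hyperbolic and finite in number. By Lemma 2(b), every trajectory converges. By the stable manifold theorem, the points attracted to zeros other than sinks form a null set. Let $\Omega$ be the part of $\operatorname{int}\mathcal C$ attracted to sinks. Lemma 5 gives linear convergence from each point of $\Omega$.

Every $X\in\mathcal C\setminus\{X_*\}$ near a sink $X_*$ flows to it. Since $Y$ moves along the way, Lemma 2(a) gives $\Phi(X)>\Phi(X_*)$. So $Y_*$ is a strict local minimizer.

In case (i), $F_\beta$ is convex. A strict local minimizer is then its only stationary point. By Lemma 2(c), every interior trajectory converges to the corresponding sink.

In case (ii), $0\preceq T\preceq3$ implies $\langle X-X',Y-Y'\rangle\ge\frac13\|Y-Y'\|^2$ on $\mathcal C$. Hence
$$
\langle\nabla F_\beta(Y)-\nabla F_\beta(Y'),Y-Y'\rangle\le\big(\ell-\tfrac29\beta\big)\|Y-Y'\|^2\le0.
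$$
So $F_\beta$ is concave, and its strict local minimizers are extreme points of $\mathcal C$. On $\mathrm{St}$ we have $F_\beta=f-\beta r/2$. ∎

**Remark 2.** With $\beta=0$, case (i) says that RF-EXTRA minimizes a generic convex function over the spectral-norm ball using only gradients and matrix products.

The stepsize bound in Theorem 2 must depend on the start. In the instance of Theorem 1(iii), any fixed $\alpha$ sends some open set of interior points outside $\mathcal C$, where the iterates diverge. For $\beta<\frac32$, this persists under small linear perturbations.

### 3.6 Global optimality on the Stiefel manifold

We now drop genericity and assume a restricted secant inequality: for some $Y_*\in\mathrm{St}$ and $\mu>0$,
$$
\langle\nabla f(Y),Y-Y_*\rangle\ge\mu\|Y-Y_*\|^2\qquad\text{for all }Y\in\mathcal C.\tag{18}
$$
This holds, for example, if $f$ is $\mu$-strongly convex and its minimizer over $\mathcal C$ has orthonormal columns. The individual $f_i$ need not be convex. Integrating along segments gives
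$$
f(Y)-f(Y_*)\ge\tfrac\mu2\|Y-Y_*\|^2\qquad\text{on }\mathcal C,\tag{19}
$$
so $Y_*$ is the global minimizer on $\mathrm{St}$. Put $\omega=\frac94\,2^{1/3}\approx2.835$.

**Theorem 3 (Sharp window for global convergence).** Let $f$ be real analytic and satisfy (18). Let $0<\beta<\omega\mu$ and $0<\rho<\min\{\mu,2\beta\}$. For every compact $\mathcal K\subset\operatorname{int}\mathcal C$, there are $\bar\alpha,C>0$ such that
$$
\max_i\|X_{i,k}-Y_*\|\le C(1-\rho\alpha)^k
$$
for all $X_0\in\mathcal K$, $\alpha\le\bar\alpha$ and $k\ge0$. In particular, one may start at $X_0=0$.

For every $\beta\notin(0,\omega\mu)$, linear convergence to $Y_*$ from all interior starts fails for $f_i=\frac\mu2\|\cdot-Y_*\|^2$.

*Proof.* Write $X=\sum_jx_ju_jv_j^\top\in\mathcal C$ in singular value form, and put $b_j=u_j^\top Y_*v_j\in[-1,1]$. Then
$$
\langle X,Y-Y_*\rangle=\sum_j(x_j^4-x_jb_j),\qquad\|Y-Y_*\|^2=\sum_j(x_j^6+1-2x_j^3b_j).
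$$
We claim that $\frac23(x^4-xb)\le\omega^{-1}(x^6+1-2x^3b)$ for $x\in[0,1]$ and $|b|\le1$. Both sides are affine in $b$. At $b=1$, the left side is nonpositive and the right side is nonnegative. At $b=-1$, the claim reads $\frac{2x}{3(1+x^3)}\le\omega^{-1}$. The maximum of this quotient is attained at $x=2^{-1/3}$ and equals $\omega^{-1}$.

Summing over $j$ and using (18) gives
$$
\langle\nabla F_\beta(Y),Y-Y_*\rangle\ge(\mu-\beta/\omega)\|Y-Y_*\|^2\qquad\text{on }\mathcal C.\tag{20}
$$
So no point other than $Y_*$ is stationary for (2). By Lemma 2, every interior trajectory converges to $Y_*$.

By (19), the Riemannian Hessian of $f$ at $Y_*$ is at least $\mu$. For a unit vector $v$ and small $t>0$, the matrix $Y_*(I-tvv^\top)$ lies in $\mathcal C$. Minimality of $Y_*$ therefore gives $Y_*^\top\nabla f(Y_*)\preceq0$, that is, $S(Y_*)\preceq-\frac{2\beta}3I$. By Lemma 3, all eigenvalues of $H'(Y_*)$ are at least $\min\{\mu,2\beta\}$. Lemma 5 proves the bound.

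For sharpness, take the stated $f_i$. On the line $X=xY_*$, all agents follow
$$
x_{k+1}=x_k+\tfrac32\alpha(1-x_k^2)\big(\mu(1-x_k^3)+\tfrac23\beta x_k\big).
$$
If $\beta\ge\omega\mu$, the last factor vanishes somewhere in $[-2^{-1/3},0)$. If $\beta<0$, it vanishes somewhere in $(0,1)$. Both cases give an interior fixed point. If $\beta=0$, the increment is $O((1-x_k)^2)$, so for small $\alpha$ the convergence from $x_0=0$ is sublinear. ∎

### 3.7 Polynomial complexity through weight decay

An interior trajectory may pass very close to the boundary of $\mathcal C$, and Theorem 3 does not quantify how close. Weight decay controls this distance, because in the geometry of Lemma 1 it is exactly a logarithmic barrier.

On $\operatorname{int}\mathcal C$, put
$$
B(X)=-\log\det Z-\|X\|^2\ge0,\qquad R^\eta=R+\tfrac{2\eta}3XZ^{-1}.
$$
We have $T(XZ^{-1})=3YZ^{-1}$ and $\nabla B=2YZ^{-1}$. Therefore
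$$
H+\eta X=MR^\eta,\qquad\nabla(\Phi+\eta B)=TR^\eta.\tag{21}
$$

**Theorem 4 (Polynomial complexity).** There are absolute constants $c_0,c_1,c_2$ with the following property. Let $f$ satisfy (18). Let the $f_i$ be $C^3$, with their first three derivatives bounded by $L\ge\mu$ on $8\mathcal C$. Put $\kappa=c_0rL/\mu$, and choose
$$
\beta=\mu,\qquad\eta=\mu\kappa^{-c_1},\qquad\alpha\le\frac{\kappa^{-c_2}}{C_W\mu},\qquad K_1=\Big\lceil\frac{\kappa^{c_2}}{\alpha\mu}\Big\rceil.
$$
Run (4), using $H_i(X)+\eta X$ in place of $H_i(X)$ in $\mathbf H_k$ for $k<K_1$. Then, for every $X_0\in\mathcal C$, including every point of $\mathrm{St}$,
$$
\max_i\|X_{i,k}-Y_*\|\le(1-\alpha\mu/2)^{k-K_1}\qquad\text{for all }k\ge K_1.
$$
With the largest allowed stepsize, accuracy $\varepsilon\le\frac12$ takes $C_W\kappa^{O(1)}\log(1/\varepsilon)$ iterations.

*Proof.* Rescale so that $\mu=\beta=1$. For large $c_0$, the maps $H_i$ and $H_i+\eta X$ and their first two derivatives are bounded by $\kappa$ on $2\mathcal C$. Also $\|R\|\le\kappa/12$ on $\mathcal C$. The proof of (9) is unaffected by the switch at $K_1$, and (10) and (11) hold within each phase.

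Divide the first phase into blocks of $\lfloor1/(4\kappa\alpha)\rfloor$ iterations. A full block corresponds to a time $s\in[\frac1{8\kappa},\frac1{4\kappa}]$. By (11), throughout each block the average stays within $C_W\kappa\alpha$ of the solution of $\dot X=-H-\eta X$ started at the beginning of that block. We call this bound the tracking error.

*Step 1: distance from the boundary.* This flow satisfies
$$
\dot Z=\Theta Z+Z\Theta^\top+2\eta X^\top X.
$$
It preserves $Z\succeq0$ and $Z\succ0$, by variation of constants. Since $\|\Theta\|_2\le\kappa/8$, the eigenvalue $z=\lambda_{\min}(Z)$ obeys $\dot z\ge2\eta-\kappa z/2$ almost everywhere.

Put $\zeta=\eta/(5\kappa)$. From any point of $\mathcal C$,
$$
z(s)\ge\frac{4\eta}\kappa\big(1-e^{-1/16}\big)\ge1.2\,\zeta.
$$
If the tracking error is at most $\zeta/20$, every full block therefore ends in the convex set $\mathcal C_\zeta=\{X:Z\succeq\zeta I\}$.

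*Step 2: decrease in one block.* Let $\mathcal E=\Phi-\Phi(Y_*)+\eta B$. Inequality (20), which does not use analyticity, holds with constant $\frac12$. Hence
$$
\mathcal E\ge\tfrac14\|Y-Y_*\|^2\ \text{ on }\operatorname{int}\mathcal C,\qquad
\mathcal E\le\kappa\|Y-Y_*\|+\eta r\log(1/\zeta)\ \text{ on }\mathcal C_\zeta.\tag{22}
$$
By (21), $\mathcal E$ is $\kappa^2$-Lipschitz on $\mathcal C_\zeta$, and $\|\dot Y\|^2\le-\frac98\dot{\mathcal E}$ along the flow.

Put $\xi=2\kappa\sqrt{\eta r}+\eta r\log(1/\zeta)$. Suppose that a block starts at $X\in\mathcal C_\zeta$ with $\mathcal E(X)\ge\xi$. Then $\|Y-Y_*\|^2\ge4\eta r$ by (22). In the notation of the proof of Theorem 3,
$$
\tfrac23\langle XZ^{-1},Y-Y_*\rangle\ge-\tfrac23\sum_j\frac{x_j(1-x_j^3)}{1-x_j^2}\ge-r.
$$
Together with (20), this gives $\langle R^\eta,Y-Y_*\rangle\ge\eta r$. Since $\|Y-Y_*\|\le2\sqrt r$, we get $\|R^\eta\|\ge\eta/2$. On $\mathcal C_\zeta$ we have $M\succeq\frac32\zeta$, so the initial speed of the flow is at least $\frac34\zeta\eta$.

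During the block, the velocity changes by at most $e^{1/4}-1<\frac12$ times its initial norm. So $X$ moves by at least $\frac38s\zeta\eta$. By (6) and Cauchy–Schwarz, the flow decreases $\mathcal E$ by at least
$$
\frac8{9s}\bigg(\frac{(3s\zeta\eta/8)^3}{12r}\bigg)^2\ge2\gamma,
$$
where $\gamma=(\eta/\kappa)^{c}\le\xi$ for a sufficiently large absolute constant $c$.

*Step 3: the end of the first phase.* Take the tracking error to be at most $\gamma/\kappa^2$ as well. Each full block after the first then either decreases $\mathcal E(\bar X_k)$ by $\gamma$, or starts below $\xi$ and ends below $2\xi$. After $\kappa^{O(1)}/\gamma$ blocks, every block starts below $2\xi$.

Along the flow, $\mathcal E$ stays below $2\xi$ throughout such a block. By (22) and (6),
$$
\|\bar X_{K_1}-Y_*\|\le\big(12r\sqrt{8\xi}\big)^{1/3}+C_W\kappa\alpha.
$$
Choosing first $c_1$ and then $c_2$ large meets all the requirements above and gives
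$$
\kappa\|\bar X_{K_1}-Y_*\|+p_{K_1}\le\frac1{4\kappa^2}.\tag{23}
$$

*Step 4: the second phase.* Split $E=E_T+E_N$ into tangent and normal parts at $Y_*$. By (8) and the proof of Theorem 3, $H'(Y_*)$ is block upper triangular. Its diagonal blocks are symmetric and at least $1$ and $2$, respectively. Its off-diagonal block has norm at most $\kappa$.

In the inner product with $|E|^2=\|E_T\|^2+\kappa^2\|E_N\|^2$,
$$
(E,H'(Y_*)E)\ge\|E_T\|^2-\kappa\|E_T\|\|E_N\|+2\kappa^2\|E_N\|^2\ge\tfrac34|E|^2.
$$
The Taylor remainder of $H$ has $|\cdot|$-norm at most $\frac12\kappa^2|E|^2$. So (12) holds with $\rho'=\frac58$ and $\delta=1/(4\kappa^2)$.

The constants in (13) are now $C_W\kappa^{O(1)}$. After enlarging $c_2$, (13) holds with $\rho=\frac12$. By (23), it applies inductively from $k=K_1$. Since $\|X_{i,k}-Y_*\|\le u_k+p_k$, the theorem follows. ∎

**Remark 3.** The proof of Lemma 4 also works for the gradient-tracking recursion of DESTINY [3], where $P$ has blocks $\left(\begin{smallmatrix}\lambda&\lambda\\0&\lambda\end{smallmatrix}\right)$. With identical local objectives, the two methods coincide. Theorems 1–4 therefore hold for DESTINY as well.

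## 4 Examples

### 4.1 Decentralized principal component analysis

Let $f_i(X)=-\frac12\|A_iX\|^2$ and $A=\frac1n\sum_iA_i^\top A_i$. The critical points span invariant subspaces of $A$, and their multipliers are $-X^\top AX$. Hence
$$
\beta_*=-\tfrac32\lambda_{\min}(A)\le0.
$$
For small constant stepsizes, Theorem 1 covers every positive penalty, including the whole range tested in [1]. If $A\succ0$, the penalty term can be deleted, and it may even have a small negative coefficient.

### 4.2 Exponentially many spurious minimizers

For $d\ge2$, let
$$
f(Y)=\frac12\sum_{j\le r}(Y_{jj}-1)^2+\frac32\sum_{i\ne j}Y_{ij}^2.
$$
Then (18) holds with $\mu=1$ and $Y_*=[I;0]$. On $\mathrm{St}$ we have $f=\sum_j\phi(Y_{jj})$, where $\phi(t)=2-t-t^2$.

Consider a sign matrix $D=[\operatorname{diag}(\pm1);0]$. For $Y\in\mathrm{St}$ we have $\|Y-D\|^2=2\sum_j|Y_{jj}-D_{jj}|$. Since $\phi'(1)<0<\phi'(-1)$, the function $f$ grows quadratically around $D$ on $\mathrm{St}$. All $2^r$ sign matrices are thus nondegenerate local minimizers.

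Their multipliers have eigenvalues in $\{0,2\}$, so by Lemma 3 they are all sinks when $\beta>3$. Condition (1) requires $\beta\ge504$ here. In that regime, each of the $2^r-1$ spurious minimizers attracts an open set of interior starts, for all small stepsizes. For $0<\beta<\omega$, Theorem 3 gives convergence to the global minimizer from every interior start.

### 4.3 Decentralized recovery of an orthonormal frame

Let $f(Y)=\frac1{2m}\sum_{j=1}^m\langle A_j,Y-Y_*\rangle^2$ with $Y_*\in\mathrm{St}$. The matrices $A_j$ have independent standard Gaussian entries and are divided arbitrarily among the agents.

We use the width computation of [15]. The set $\mathcal C-Y_*$ lies in the cone $\{E:\operatorname{sym}(Y_*^\top E)\preceq0\}$. The projection of a standard Gaussian matrix onto this cone has mean squared norm $m_0=dr-r(r+1)/4$.

By Gordon's inequality [18], with probability at least $1-e^{-t^2/2}$, every $E$ in the cone satisfies
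$$
\Big(\sum_j\langle A_j,E\rangle^2\Big)^{1/2}\ge\big(\sqrt{m-1}-\sqrt{m_0}-t\big)\|E\|.
$$
When the bracket is positive, (18) holds with $\mu=(\sqrt{m-1}-\sqrt{m_0}-t)^2/m$.

For $r=d$, RF-EXTRA started at zero therefore recovers an orthogonal matrix from slightly more than $\frac34d^2$ measurements. It needs no spectral initialization and no knowledge of the sign of $\det Y_*$.

## 5 Conclusion

The direction of RF-EXTRA factors exactly, and the factorization identifies the method as an interior scheme on the convex hull of the Stiefel manifold. Stability of the manifold changes at the threshold (3), which is nonpositive for PCA. From the interior, the method generically converges for every penalty. Under (18), a small penalty gives global optimality on problems where the large penalties of earlier analyses trap the iterates. We do not know whether the unmodified method admits a polynomial stepsize bound in the setting of Theorem 3.

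## References

[1] S. Li and J. Hu. A retraction-free EXTRA method for decentralized optimization on the Stiefel manifold. arXiv:2604.23754, 2026.

[2] W. Shi, Q. Ling, G. Wu, and W. Yin. EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM J. Optim.* 25, 2015.

[3] L. Wang and X. Liu. Decentralized optimization over the Stiefel manifold by an approximate augmented Lagrangian function. *IEEE Trans. Signal Process.* 70, 2022. arXiv:2112.14949.

[4] N. Xiao and X. Liu. Solving optimization problems over the Stiefel manifold by smooth exact penalty functions. arXiv:2110.08986.

[5] Z. Wen, C. Yang, X. Liu, and Y. Zhang. Trace-penalty minimization for large-scale eigenspace computation. *J. Sci. Comput.* 66, 2016.

[6] P. Ablin and G. Peyré. Fast and accurate optimization on the orthogonal manifold without retraction. *AISTATS*, 2022.

[7] Y. Sun, S. Chen, A. Garcia, and S. Shahrampour. Retraction-free decentralized non-convex optimization with orthogonal constraints. arXiv:2405.11590.

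[8] Y. Zhang, J. Hu, Z. Lai, L. Lin, and Z. Wen. Retraction-free optimization over the Stiefel manifold for the LoRA fine-tuning. arXiv:2607.25299, 2026.

[9] S. Li and J. Hu. PLADOS: A parameter-free landing algorithm for decentralized optimization on the Stiefel manifold. arXiv:2610.07750, 2026.

[10] F. Alvarez, J. Bolte, and O. Brahic. Hessian Riemannian gradient flows in convex programming. *SIAM J. Control Optim.* 43, 2004.

[11] M. Raghavachari. On connections between zero-one integer programming and concave programming under linear constraints. *Oper. Res.* 17, 1969.

[12] J. E. Spingarn and R. T. Rockafellar. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* 4, 1979.

[13] Z. Li, Y. Luo, and K. Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization: Greedy low-rank learning. arXiv:2012.09839.

[14] Y. Long. Finite spectral depth controls Gaussian entrance rank and avoidance of the first gradient-flow saddle. arXiv:2611.05022, 2026.

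[15] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12, 2012.

[16] S. Łojasiewicz. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

[17] P. Hartman. *Ordinary Differential Equations*. Second edition, SIAM, 2002.

[18] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317, 1988.
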